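\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\DeclareMathOperator{\rank}{rank}
\renewcommand{\top}{\mathsf{T}}

\title{A Short Proof of the Local-Search Guarantee for\\
Row-Sparse ah-Symmetric Reflexive Generalized Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ponte, Fampa, Lee and Xu: for a
matrix $A$ of rank $r$, local search on the absolute determinant, with
tolerance $1+\epsilon$, yields an ah-symmetric reflexive generalized inverse
$H$ with $r$ nonzero rows whose 2,1-norm is at most $r(1+\epsilon)$ times the
minimum. Earlier proofs use a singular-value decomposition and a dual conic
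optimization problem. We use neither. Every generalized inverse $G$ of $A$
satisfies $H=(HA)\,G\,(AH)$, and the bound follows from Cramer's rule and the
triangle inequality. The same idea gives short proofs of the known guarantees
for other row norms and for more than $r$ nonzero rows.
\end{abstract}

\section{Introduction}\label{sec:intro}

The M-P (Moore--Penrose) pseudoinverse $A^\dagger$ extends matrix inversion
to matrices of any shape and rank, and it is the standard tool for writing
down least-squares solutions. Four equations determine it.

\begin{theo}[see {\cite[Theorem 1]{Penrose}}]
Given $A\in\mathbb{R}^{m\times n}$, the system
\begin{align}
AHA&=A \tag{P1}\label{P1}\\
HAH&=H \tag{P2}\label{P2}\\
(AH)^\top&=AH \tag{P3}\label{P3}\\
(HA)^\top&=HA \tag{P4}\label{P4}
\end{align}
has exactly one solution $H\in\mathbb{R}^{n\times m}$, namely $A^\dagger$.
\end{theo}

A solution of \ref{P1} is called a \emph{generalized inverse} of $A$. It is
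\emph{reflexive} when \ref{P2} holds too, and \emph{ah-symmetric} when
\ref{P3} holds too (see \cite{BIG,XFLP}).

Least squares needs only \ref{P1} and \ref{P3}: under these, $\theta:=Hb$
minimizes $\|A\theta-b\|_2$ for every $b$. The remaining freedom can be spent
on making $H$ \emph{row-sparse}, so that $Hb$ is cheap to evaluate and the
fitted model involves few columns of $A$. By \ref{P1}, at least
$r:=\rank(A)$ rows of $H$ are nonzero. We also want those rows to be small,
as measured by the 2,1-norm $\|H\|_{2,1}:=\sum_i\|H_{i\cdot}\|_2$. The main
theorem of Ponte, Fampa, Lee and Xu \cite[Theorem 11]{PFLX} says that a simple
local search attains exactly $r$ nonzero rows, while losing a factor of at
most $r(1+\epsilon)$ in the 2,1-norm. Our goal is to prove this directly from
\ref{P1}--\ref{P3}.

\smallskip
\noindent{\bf Notation.}
Throughout, $A\in\mathbb{R}^{m\times n}$ has rank $r\ge1$. For ordered index
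sets $S$ and $T$, we write $A[S,T]$ for the submatrix in rows $S$ and columns
$T$; a dot stands for all indices. Row $i$ and column $j$ of $X$ are
$X_{i\cdot}$ and $X_{\cdot j}$. The identity of order $r$ is $I_r$, the $j$-th
standard unit vector is $\mathbf{e}_j$, and the all-ones vector is
$\mathbf{e}$. For a norm $\mu$ on row vectors, we put
$\|X\|_{\mu,1}:=\sum_i\mu(X_{i\cdot})$. This is the 2,1-norm for
$\mu=\|\cdot\|_2$, and the (vector) 1-norm for $\mu=\|\cdot\|_1$.

\smallskip
\noindent{\bf Literature.}
A general reference on generalized inverses is \cite{BIG}. It is classical
that if a basis chosen from a set of vectors locally maximizes the absolute
determinant, then all of the vectors have small coordinates in that basis.
This use of Cramer's rule underlies Auerbach's lemma, Knuth's semi-optimal
bases \cite{Knuth}, barycentric spanners \cite{AK}, and the maxvol algorithm
\cite{GOSTZ}.

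In \cite{FL18}, Fampa and Lee applied determinant local search to 1-norm
minimization for reflexive generalized inverses. In \cite{XFLP}, Xu, Fampa,
Lee and Ponte introduced the column-block solutions studied here, and proved
the factor $r(1+\epsilon)$ for the 1-norm by linear-optimization duality.

In \cite{PFLX}, the same factor was proved for the 2,1-norm. That proof passes
to the dual of $\min\{\|G\|_{2,1}:AGA=A\}$. It builds an auxiliary $r\times r$
matrix from an SVD (singular-value decomposition) of the chosen columns
\cite[Lemma 13]{PFLX}, and lifts it to an $m\times n$ matrix with the right
dual objective value \cite[Lemma 14]{PFLX}. It then uses Cramer's rule to show
that a multiple of this matrix is dual feasible.

In \cite{FL26}, Fampa and Lee extended the guarantee to $k\ge r$ nonzero rows
and to arbitrary row norms. Their Corollary 4 reproves the theorem of
\cite{PFLX}, and is the most economical earlier proof that we know. It uses an
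SVD of $A$ and structural results from \cite{PFLXorl} to reduce to right
inverses of an $r\times n$ matrix \cite[Lemma 1]{FL26}, and it transfers the
determinant hypothesis to that matrix \cite[Proposition 2]{FL26}. It then
invokes strong conic duality for the support-restricted problem, and rescales
a dual optimum \cite[Theorem 3]{FL26}.

Our contribution is to replace the reductions and dual problems by one
identity: if $H$ satisfies \ref{P2} and $G$ satisfies \ref{P1}, then
$H=(HA)\,G\,(AH)$. The identity is elementary, and we do not claim it as new.
For $H=A^\dagger$, both outer factors are orthogonal projectors, and it is a
familiar way to see that $A^\dagger$ has minimum spectral norm (see
\cite[proof of Proposition 12]{FL26}, for example). What we observe is that,
for the local-search solution, the right factor is still an orthogonal
projector, while the left factor consists of the determinant ratios that the
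search controls. We keep the Cramer's-rule step of the earlier proofs. None of
our proofs relies on a cited result.

\smallskip
\noindent{\bf Organization.}
In \S\ref{sec:main}, we state and prove the theorem. In \S\ref{sec:ext}, which
is not needed for that proof, we treat other norms and larger supports, and we
check that the factor is sharp. In \S\ref{sec:concl}, we conclude.

\section{Bounding the 2,1-norm of column-block solutions}\label{sec:main}

We begin with the construction and the stopping condition of the local search.

\begin{defi}[see {\cite[Theorem 3.3]{XFLP}}]\label{def:block}
Let $T$ be an ordered set of $r$ column indices such that
$\hat A:=A[\cdot,T]$ has rank $r$, and put
$\hat H:=(\hat A^\top\hat A)^{-1}\hat A^\top$. The \emph{column-block solution
over $T$} is the matrix $H\in\mathbb{R}^{n\times m}$ that has
$H[T,\cdot]=\hat H$ and is zero elsewhere.
\end{defi}

\begin{defi}[see {\cite[Definition 3.5]{XFLP}}]\label{def:local}
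Let $\epsilon\ge0$. A nonsingular $r\times r$ submatrix $A[S,T]$ is a
\emph{$(1+\epsilon)$-local maximizer} if
\[
|\det(A[S,T'])|\le(1+\epsilon)\,|\det(A[S,T])|
\]
whenever $T'$ arises from $T$ by replacing one element with an index outside
$T$.
\end{defi}

\begin{theo}[cf.\ {\cite[Theorem 11]{PFLX}}]\label{thm:main}
Let $\epsilon\ge0$, let $A[S,T]$ be a $(1+\epsilon)$-local maximizer, and let
$H$ be the column-block solution over $T$. Then $H$ is an ah-symmetric
reflexive generalized inverse of $A$, and for every generalized inverse $G$ of
$A$,
\[
\|H\|_{2,1}\le r(1+\epsilon)\,\|G\|_{2,1}\,.
\]
In fact, each row of $H$ has 2-norm at most $(1+\epsilon)\|G\|_{2,1}$.
\end{theo}

The statement in \cite{PFLX} is the displayed inequality for a $G$ of least
2,1-norm among the ah-symmetric reflexive generalized inverses.

We first record two known facts about $AH$ and $HA$. The earlier proofs use
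them as well, and we verify them here to be self-contained.

\begin{lemm}\label{lem:facts}
In the setting of Theorem \ref{thm:main},
\begin{itemize}
\item[(i)] $H$ satisfies \ref{P1}--\ref{P3}, and $AH$ is an orthogonal
projector;
\item[(ii)] every entry of $HA$ has absolute value at most $1+\epsilon$.
\end{itemize}
\end{lemm}

\begin{proof}
The columns of $\hat A$ are a basis of the column space of $A$, so
$A=\hat AB$ for some $B\in\mathbb{R}^{r\times n}$. Because
$\hat H\hat A=I_r$, we have $\hat HA=B$.

(i) The matrix $AH=\hat A\hat H=\hat A(\hat A^\top\hat A)^{-1}\hat A^\top$ is
symmetric and idempotent. Moreover, $AHA=\hat AB=A$, and $HAH=H$ because
$\hat H\hat A\hat H=\hat H$.

(ii) The matrix $HA$ has $B$ in rows $T$ and is zero elsewhere. We have
$A[S,T]\,B=A[S,\cdot]$, so Cramer's rule gives
$B_{ij}=\det(A[S,T'])/\det(A[S,T])$, where $T'$ is $T$ with its $i$-th element
replaced by $j$. This ratio is $0$ or $1$ for $j\in T$. For $j\notin T$, its
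absolute value is at most $1+\epsilon$ by Definition \ref{def:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion is in Lemma \ref{lem:facts}(i). Substituting $A=AGA$ into
$H=HAH$ gives
\begin{equation}\label{eq:key}
H=(HA)\,G\,(AH).
\end{equation}
The orthogonal projector $AH$ does not increase 2-norms, so row $i$ of
\eqref{eq:key} and Lemma \ref{lem:facts}(ii) yield
\[
\|H_{i\cdot}\|_2
\le\Bigl\|\sum_{j=1}^n(HA)_{ij}\,G_{j\cdot}\Bigr\|_2
\le(1+\epsilon)\sum_{j=1}^n\|G_{j\cdot}\|_2
=(1+\epsilon)\,\|G\|_{2,1}\,.
\]
Summing over the $r$ nonzero rows of $H$ completes the proof.
\end{proof}

\begin{rema}
Identity \eqref{eq:key} also explains the earlier certificate. Let $\Theta$ be
$\hat H$ with each row scaled to unit 2-norm. The matrix $W$ built in
\cite[Lemmas 13 and 14]{PFLX} satisfies $A^\top WA^\top=B^\top\Theta$, and
weak duality for $W$ amounts to taking the inner product of rows $T$ of
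\eqref{eq:key} with $\Theta$. Taking norms in \eqref{eq:key} directly leaves
nothing to construct.
\end{rema}

\section{Extending to other norms and larger supports}\label{sec:ext}

Fix any norm $\mu$ on row vectors of length $m$. For
$C\in\mathbb{R}^{n\times n}$ and $G\in\mathbb{R}^{n\times m}$, the triangle
inequality gives
\begin{equation}\label{eq:tri}
\|CG\|_{\mu,1}\le\sum_{i,j}|C_{ij}|\,\mu(G_{j\cdot})
\le\Bigl(\max_j\|C_{\cdot j}\|_1\Bigr)\,\|G\|_{\mu,1}\,.
\end{equation}
In \S\ref{sec:main}, we needed the 2-norm only to discard the factor $AH$.
When $G$ is ah-symmetric, that factor can be left out from the start.

\begin{prop}\label{prop:norms}
Let $H$ be as in Theorem \ref{thm:main}, and let $G$ be an ah-symmetric
generalized inverse of $A$, reflexive or not. Then $H=(HA)\,G$, and
$\|H\|_{\mu,1}\le r(1+\epsilon)\|G\|_{\mu,1}$.
\end{prop}

\begin{proof}
Transposing $AG=(AH)(AG)$ gives $AG=(AG)(AH)=AH$. Hence $H=HAH=(HA)\,G$. Each
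column of $HA$ has at most $r$ nonzeros, so its 1-norm is at most
$r(1+\epsilon)$ by Lemma \ref{lem:facts}(ii). Now apply \eqref{eq:tri}.
\end{proof}

With $\mu=\|\cdot\|_1$, we recover \cite[Theorem 3.7]{XFLP}. For general
$\mu$, compare \cite[Theorem 24]{FL26}. Next, we derive the bound of Fampa and
Lee for arbitrary supports, again without duality.

\begin{prop}[cf.\ {\cite[Theorems 3 and 24]{FL26}}]\label{prop:support}
Let $K\subseteq\{1,\dots,n\}$ and $\rho\ge1$. Suppose that each column of $A$
outside $K$ equals $A[\cdot,K]\,c$ for some $c$ with $\|c\|_1\le\rho$. Then
for every ah-symmetric reflexive generalized inverse $G$ of $A$, there is
another one, $G'$, that is zero outside rows $K$ and has
$\|G'\|_{\mu,1}\le\rho\,\|G\|_{\mu,1}$.
\end{prop}

\begin{proof}
Put $C_{\cdot j}:=\mathbf{e}_j$ for $j\in K$. For $j\notin K$, let
$C_{\cdot j}$ be the vector $c$ for column $j$, padded with zeros outside $K$.
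Then $AC=A$, and $G':=CG$ is zero outside rows $K$. From $AG'=AG$ we get
\ref{P1} and \ref{P3} for $G'$, and also $G'AG'=CGAG=G'$. The norm bound is
\eqref{eq:tri}.
\end{proof}

\begin{rema}\label{rem:tight}
The factor in Theorem \ref{thm:main} and Proposition \ref{prop:norms} cannot
be lowered, for any $r$, $\epsilon$ and $\mu$. We check this with a variant of
the example behind the tightness results in \cite[Example A.1]{XFLP} and
\cite[Remark 15]{PFLX}. Take $m=r$ and $n=r+1$. For $\delta>0$, let
\[
M:=\delta I_r+\mathbf{e}\mathbf{e}^\top,\qquad
A:=M^{-1}\begin{bmatrix}I_r&(1+\epsilon)\mathbf{e}\end{bmatrix},\qquad
G:=\begin{bmatrix}\delta I_r\\ (1+\epsilon)^{-1}\mathbf{e}^\top\end{bmatrix}.
\]
Then $AG=I_r$, so $G$ satisfies \ref{P1}--\ref{P3}. For $S=T=(1,\dots,r)$,
every swap multiplies the absolute determinant by exactly $1+\epsilon$. Thus
$A[S,T]$ is a $(1+\epsilon)$-local maximizer, and $\hat H=M$. As
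$\delta\to0$, we have $\|H\|_{\mu,1}\to r\,\mu(\mathbf{e}^\top)$ and
$\|G\|_{\mu,1}\to\mu(\mathbf{e}^\top)/(1+\epsilon)$, so their ratio tends to
$r(1+\epsilon)$.
\end{rema}

\section{Conclusions}\label{sec:concl}

A column-block solution can be obtained from any generalized inverse by
projecting its rows onto the column space of $A$ and forming $r$ linear
combinations of them. The coefficients are determinant ratios, and the local
search stops exactly when all of them are at most $1+\epsilon$ in absolute
value. This accounts for the factor $r(1+\epsilon)$. It also explains why a
search that never evaluates a norm carries the same guarantee, among
ah-symmetric generalized inverses, for every row norm.

\begin{thebibliography}{99}

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

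\bibitem{BIG}
A.~Ben-Israel and T.~N.~E. Greville.
\emph{Generalized Inverses: Theory and Applications}.
Wiley, 1974.

\bibitem{FL18}
M.~Fampa and J.~Lee.
On sparse reflexive generalized inverses.
\emph{Operations Research Letters}, 46(6):605--610, 2018.

\bibitem{FL26}
M.~Fampa and J.~Lee.
Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows:
local search with approximation guarantees.
arXiv:2611.09719, 2026.

\bibitem{GOSTZ}
S.~A. Goreinov, I.~V. Oseledets, D.~V. Savostyanov, E.~E. Tyrtyshnikov, and
N.~L. Zamarashkin.
How to find a good submatrix.
In \emph{Matrix Methods: Theory, Algorithms and Applications}, pages 247--256.
World Scientific, 2010.

\bibitem{Knuth}
D.~E. Knuth.
Semi-optimal bases for linear dependencies.
\emph{Linear and Multilinear Algebra}, 17(1):1--4, 1985.

\bibitem{Penrose}
R.~Penrose.
A generalized inverse for matrices.
\emph{Proceedings of the Cambridge Philosophical Society}, 51:406--413, 1955.

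\bibitem{PFLXorl}
G.~Ponte, M.~Fampa, J.~Lee, and L.~Xu.
On computing sparse generalized inverses.
\emph{Operations Research Letters}, 52, 2024. arXiv:2309.10913.

\bibitem{PFLX}
G.~Ponte, M.~Fampa, J.~Lee, and L.~Xu.
Good and fast row-sparse ah-symmetric reflexive generalized inverses.
\emph{Open Journal of Mathematical Optimization}, 6, article no.~12, 2025.
arXiv:2401.17540.

\bibitem{XFLP}
L.~Xu, M.~Fampa, J.~Lee, and G.~Ponte.
Approximate 1-norm minimization and minimum-rank structured sparsity for
various generalized inverses via local search.
\emph{SIAM Journal on Optimization}, 31(3):1722--1747, 2021.

\end{thebibliography}

\end{document}
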